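# Polynomial Series Estimation of a Ratio with a Sign-Changing Denominator: The Exact Threshold for Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct series estimator of Shinoda and Hoshino (2022) fits a ratio of conditional expectation functions without estimating the denominator. Their assumptions let the denominator change sign, and they leave the choice of tuning parameters in that case open. We determine when tuning can succeed, for polynomial series in one uniformly distributed covariate. Consider all targets that polynomials of degree $n$ approximate within $\delta_n$. If $\liminf\delta_n^{1/n}<1$, a simple data-driven degree gives sup-norm consistency for each fixed denominator that is bounded and almost everywhere nonzero. Otherwise, the class contains a target for which, with a denominator equal to $\pm1$ and nondegenerate noise, all degrees up to the sample size and all real ridge parameters fail simultaneously. In particular, infinite differentiability is not enough. For denominators bounded away from zero with $L^2$-smoothness $0<b<1/2$, and $\delta_n=\exp(-n^a)$ with $0<a\le1$, the exact condition becomes $a+2b>1$. The positive results rest on a quantitative form of the block structure theorem for Hankel matrices.

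## 1 Introduction

Many causal parameters are ratios $\theta(v)=E[U|V=v]/E[T|V=v]$ of conditional expectation functions. They arise with instrumental variables, in instrumented difference-in-differences (Ye et al., 2023), and when outcomes and treatments are recorded in different datasets (Yamane et al., 2018). In these designs the denominator $\zeta(v)=E[T|V=v]$ is a contrast of treatment probabilities. It may be positive for some groups and negative for others.

Shinoda and Hoshino (2022), henceforth SH, propose the direct series ratio (DSR) estimator. Given a basis vector $p$, it inverts the sample analogue of $Q=E[pp'T]$, possibly with a ridge term. SH require $\zeta$ to be bounded and nonzero, and claim the convergence rates of series regression. Their cross-validation criterion needs $\zeta>0$, and they ask for a selection method that covers both signs (Remark 2.3 and Section 8).

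When $\zeta$ changes sign, $Q$ can be singular, contrary to Lemma B.2 of SH. This does not answer their question, since a selection method could skip the bad series lengths. We therefore ask what the best possible tuning can achieve.

Our main contribution is an exact answer for polynomial series in one uniformly distributed covariate, under sup-norm loss. Some tuning rule is consistent for every admissible denominator and every target in an approximation class if and only if the approximation bounds defining the class decay exponentially along a subsequence (Theorem 3.2). Below this threshold, a single distribution with $|\zeta|=1$ defeats all degrees up to the sample size and all real ridge parameters. It does so even if they are chosen with knowledge of the target. We also find the exact threshold for stretched-exponential classes when the denominator is bounded away from zero and has fractional smoothness (Theorem 3.3). These are limits of the estimator, and not minimax lower bounds over all procedures.

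This study is related to three lines of research. The first is series regression (Newey, 1997; Belloni et al., 2015; Chen and Christensen, 2015). There the weight in the Gram matrix is positive, as is the denominator in density ratio estimation (Holzmann and Meister, 2026). Positive weights can already amplify the uniform approximation error; see arXiv:2612.22499 for a recent study. For weights bounded above and away from zero, however, the amplification is at most polynomial in the degree, so finitely many derivatives compensate for it. We show that they do not for signed weights.

The second is spectral pollution. Finite sections of multiplication by a step function have spurious eigenvalues between the values of the step (Levitin and Shargorodsky, 2004). Deift, Its and Krasovsky (2012) describe such eigenvalues precisely for Toeplitz matrices with two jumps. We treat arbitrary bounded measurable weights, and ask how close to zero the eigenvalues can stay at all degrees simultaneously.

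The third is the theory of Hankel matrices and Padé approximation. Exactly singular Hankel sections occur in blocks whose null vectors are multiples of one polynomial (Gragg, 1972; Iohvidov, 1982). Look-ahead algorithms skip ill-conditioned sections (Cabay and Meleshko, 1993), and our selection rule borrows that idea. Divergence of Padé approximants is known for signed measures (Stahl, 1985), and Lubinsky (2003) showed that passing to a subsequence need not repair a Padé sequence. Our Theorem 3.1 bounds how long a run of *nearly* singular sections can last. Its proof starts from the classical cross-product identity for Padé approximants. We are not aware of an earlier bound of this kind, or of the thresholds that follow from it.

Section 2 describes the model and the selection rule. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

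## 2 Direct Series Estimator with a Signed Denominator

### 2.1 Setup

We observe $N$ iid copies of $(V,U,T)$ satisfying
$$
E[T|V]=\zeta(V),\qquad U=\theta(V)T+\varepsilon,\qquad E[\varepsilon|V]=0 .
$$

**Assumption 2.1 (Design and Errors).** The law $\mu$ of $V$ is uniform on $[-1,1]$, and $\theta$ is continuous. Moreover, $E[T^4+\varepsilon^4|V]$ is bounded and $E[\varepsilon^2|V]$ is bounded away from zero.

**Assumption 2.2 (Denominator).** The function $\zeta$ is bounded and nonzero almost everywhere.

Write $\|\cdot\|_\infty$ for the sup norm on $[-1,1]$, $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $E_N$ for the sample mean. Let $\mathcal P_n$ be the real polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection onto $\mathcal P_n$. Let $p=(p_0,\dots,p_n)'$ collect the orthonormal Legendre polynomials, and put
$$
Q_n=E[p(V)p(V)'T],\qquad \hat Q_n=E_N[p(V)p(V)'T].
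$$

The DSR estimator with ridge parameter $\lambda$ is $p'(\hat Q_n+\lambda I)^{-1}E_N[pU]$. To include singular cases, we call $g\in\mathcal P_n$ a *fit* of degree $n$ with parameter $\lambda$ if
$$
E_N\big[f(V)\{U-Tg(V)\}\big]=\lambda\int fg\,d\mu\qquad\text{for all }f\in\mathcal P_n. \tag{1}
$$
Let $\mathcal G_N$ be the set of all fits with $0\le n\le N$ and $\lambda\in\mathbb R$. Every rule for tuning within this range returns an element of $\mathcal G_N$.

### 2.2 Examples

**Example 2.1 (Two Targeted Campaigns).** Consider the data combination setting of SH, with $V$ the only covariate. Then $\zeta(v)$ is the compliance probability times the difference between the assignment probabilities of two regimes. Suppose that one regime treats a set $A$, the other treats its complement, and everyone complies. Then $\zeta=1$ on $A$ and $\zeta=-1$ elsewhere.

**Example 2.2 (One Sign Change).** Let $\zeta(v)=\operatorname{sign}(v)$. Then $Q_n$ maps even polynomials to odd polynomials. For even $n$ the first space has the larger dimension, so $Q_n$ is singular.

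### 2.3 Selection Procedure

Given a base degree $m=m_N\ge1$, proceed as follows.

1. Choose $\hat n\in\{m,\dots,2m\}$ to maximize the smallest singular value of $\hat Q_n$.
2. Let $\hat\theta$ be the DSR estimator of degree $\hat n$ with $\lambda=0$. Set $\hat\theta=0$ if $\hat Q_{\hat n}$ is singular.

The procedure uses no information about the sign of $\zeta$.

## 3 Main Theoretical Results

Let $s_n$ be the smallest singular value of $Q_n$, and let $\rho_m=\max_{m\le n\le2m}s_n$. We measure the regularity of the target and of the denominator by
$$
r_n(\theta)=\inf_{h\in\mathcal P_n}\|\theta-h\|_\infty,\qquad
e_n(\zeta)^2=\inf_{h\in\mathcal P_n}\int\frac{(\zeta-h)^2}{\sqrt{1-x^2}}\,d\mu(x).
$$
For a positive sequence $\delta=(\delta_n)_{n\ge0}$ that is nonincreasing and tends to zero, define
$$
\Theta(\delta)=\{\theta: r_n(\theta)\le\delta_n\text{ for all }n\}.
$$

For $0<b<1/2$, let $\mathcal Z_b$ consist of all $\zeta$ such that $|\zeta|$ is bounded above and away from zero and $e_n(\zeta)=O(n^{-b})$. By Jackson's theorem in $L^2$, the last condition holds if
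$$
\int_0^{2\pi}|\zeta(\cos(t+h))-\zeta(\cos t)|^2\,dt=O(h^{2b})\qquad\text{as }h\downarrow0. \tag{2}
$$
The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Conditioning of the Moment Matrices

The first theorem shows that a run of extremely ill-conditioned matrices requires many small eigenvalues.

**Theorem 3.1 (Runs of Nearly Singular Matrices).** *Let $\zeta$ be measurable with $|\zeta|\le1$. Let $t>0$, and let $d\ge1$ and $n\ge16d$ be integers. Suppose that each of $Q_n,\dots,Q_{n+16d}$ has at most $d$ eigenvalues in $(-t,t)$. Then, for an absolute constant $C$,*
$$
\max_{n\le j\le n+16d}s_j\ \ge\ t^4\,(d/n)^{Cd}.
$$

Counting the small eigenvalues gives the following bounds, whose constants depend on $\zeta$.

**Corollary 3.1 (Existence of Usable Degrees).** *The following statements hold as $m\to\infty$.*

*(a) Under Assumption 2.2, $\rho_m\ge e^{-o(m)}$.*

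*(b) If $\zeta\in\mathcal Z_b$, then $\rho_m\ge\exp(-Cm^{1-2b}\log m)$.*

*(c) If $|\zeta|$ is bounded above and away from zero and $\zeta$ has finitely many sign changes, then $\rho_m\ge m^{-C}$.*

### 3.2 Thresholds for Uniform Consistency

The error of the selection procedure is controlled by $\rho_m$.

**Lemma 3.1 (Error of the Selected Estimator).** *Suppose that Assumptions 2.1 and 2.2 hold and $m^{3/2}/(\rho_m\sqrt N)\to0$. Then*
$$
\|\hat\theta-\theta\|_\infty=O_P\Big(\frac m{\rho_m}\big\{r_m(\theta)+\sqrt{m/N}\big\}\Big).
$$

We say that *every tuning fails at $(\theta,\zeta)$* if the following holds. For each distribution with these two functions that satisfies Assumption 2.1, there is $c>0$ such that
$$
P\Big(\inf_{g\in\mathcal G_N}\|g-\theta\|_\infty\ge c\Big)\longrightarrow1 .
$$
The distribution here does not vary with $N$. We call the rate of $\hat\theta$ *nearly parametric* if $\|\hat\theta-\theta\|_\infty=O_P(N^{-1/2+\gamma})$ for every $\gamma>0$.

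**Theorem 3.2 (Threshold for Arbitrary Denominators).**

*(a) Suppose that $\liminf\delta_n^{1/n}<1$. There is a sequence $m_N$, depending only on $\delta$, such that $\|\hat\theta-\theta\|_\infty\to0$ in probability under each distribution satisfying Assumptions 2.1 and 2.2 with $\theta\in\Theta(\delta)$. If $\limsup\delta_n^{1/n}<1$, then $m_N$ can be chosen so that the rate is nearly parametric.*

*(b) Suppose instead that $\delta_n^{1/n}\to1$. Then there are $\theta\in\Theta(\delta)$ and $\zeta$ with values in $\{-1,1\}$ at which every tuning fails. The function $\zeta$ is piecewise constant, and its jumps accumulate at only one point.*

The condition in part (a) is the one that defines Bernstein's quasi-analytic functions. Its stronger form, with $\limsup$, corresponds to analytic targets. Part (b) applies, for instance, to $\delta_n=\exp(-n/\log(n+3))$, for which all members of $\Theta(\delta)$ are infinitely differentiable.

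Smoothness of the denominator lowers the threshold. The transition is again from inconsistency directly to a nearly parametric rate.

**Theorem 3.3 (Threshold for Denominators of Fractional Smoothness).** *Let $0<a\le1$, $0<b<1/2$ and $\delta_n=\exp(-n^a)$.*

*(a) If $a+2b>1$ and $m_N=\lceil(\log N)^{1/a}\rceil$, then the rate of $\hat\theta$ is nearly parametric under each distribution satisfying Assumption 2.1 with $\theta\in\Theta(\delta)$ and $\zeta\in\mathcal Z_b$.*

*(b) If $a+2b\le1$, then there are $\theta\in\Theta(\delta)$ and $\zeta\in\mathcal Z_b$ with $|\zeta|=1$ at which every tuning fails.*

**Remark 3.1 (Sharpness of the Conditioning Bounds).** In both counterexamples, $s_n\le\delta_n$ for all large $n$; see Proposition A.1. Hence the $o(m)$ in Corollary 3.1(a) cannot be replaced by any prescribed sublinear function. Corollary 3.1(b) is sharp up to the logarithm in the exponent.

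**Remark 3.2 (Relation to the Rates in SH).** Take $\delta_n=e^{-\sqrt n}$ in Theorem 3.2(b), with no nuisance parameters and $k=\lfloor N^{1/4}\rfloor$ basis functions. Assumptions 4.1–4.6 of SH then hold, and their Lemma 4.1(a) would imply uniform consistency. That lemma therefore needs a further hypothesis, and changing the tuning parameters cannot replace it.

**Remark 3.3 (Source of the Failure).** The counterexamples allow $T=\zeta(V)$. In that case $E[UT|V]=\theta(V)$, and ordinary regression of $UT$ on $V$ is consistent. DSR fails because its test polynomials cannot follow the sign of $\zeta$ on certain short intervals. At small degrees, it extrapolates into these intervals and amplifies approximation errors made elsewhere. At large degrees, sampling noise determines the fit on them.

## 4 Discussions

For polynomial series, no selection criterion can make DSR uniformly consistent for all smooth targets and all denominators of unknown sign. A general method must restrict the denominator or change the estimating equation. One sufficient restriction is that $\zeta$ be bounded away from zero and have finitely many sign changes. Corollary 3.1(c) and Lemma 3.1 then give consistency for targets with sufficiently many derivatives, when $m_N$ is a small power of $N$. We have not determined how many derivatives are needed.

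Our positive results hold for each fixed denominator, and we claim no uniformity over denominators. The negative results concern sup-norm loss and the ridge term $\lambda I$ in the orthonormal basis. They use signals without nuisance error, so the obstruction would remain in the orthogonal version of DSR even with a perfect first stage. The thresholds for other bases, for several covariates, and for integrated loss are not settled here.

## Appendix A Proofs

Write $L(f)=\int f\zeta\,d\mu$ and $K_n(x,y)=\sum_{j\le n}p_j(x)p_j(y)$. We identify $Q_n$ with the operator $f\mapsto\Pi_n(\zeta f)$ on $\mathcal P_n$. We use the following classical facts; see Szegő (1975) and Borwein and Erdélyi (1995).

**(F1) Legendre bounds.** On $[-1,1]$, $K_n(x,x)\le(n+1)^2$, so $\|f\|_\infty\le(n+1)\|f\|_2$ for $f\in\mathcal P_n$. Also $p_j(x)^2\le C(1-x^2)^{-1/2}$. For $|x|\le1/2$ and $n\ge1$, $cn\le K_n(x,x)\le Cn$.

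**(F2) Markov's inequality.** If $f$ has degree at most $n$ and $J$ is an interval, then $\sup_J|f'|\le2n^2|J|^{-1}\sup_J|f|$.

**(F3) Kneser's inequality** (Borwein and Erdélyi, 1995, Section 5.3). If $1\le d<n$, $h\in\mathcal P_d$ and $q\in\mathcal P_{n-d}$, then
$$
\|h\|_\infty\|q\|_\infty\le\|hq\|_\infty\prod_{i=1}^d\cot^2\frac{(2i-1)\pi}{4n}\le(4n/d)^{2d}\|hq\|_\infty .
$$

**(F4) Mahler's inequality.** If $A,B$ are complex polynomials of degree at most $D$, then $\max|A|\cdot\max|B|\le4^D\max|AB|$ on any circle centered at zero.

**(F5) Chebyshev polynomials of the second kind.** The polynomials $u_i(\cos t)=\sin((i+1)t)/\sin t$ are orthonormal for a probability measure on $[-1,1]$. They satisfy $\|u_i\|_\infty=i+1$ and $\sum_{i\ge0}u_i(x)z^i=(1-2xz+z^2)^{-1}$ for $|z|<1$. The function $\operatorname{sign}u_i$ is orthogonal to $\mathcal P_{i-1}$ in $L^2(\mu)$.

**(F6) Bernstein's growth bound.** If $h\in\mathcal P_n$ and $z\in\mathbb C$, then $|h(z)|\le\|h\|_\infty|z+\sqrt{z^2-1}|^n$, using the branch with modulus at least one.

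### A.1 Proofs of Results in Section 3.1

The key step turns approximate null vectors at consecutive degrees into one polynomial that is nearly orthogonal to a larger space.

**Lemma A.1 (Approximate Block Structure).** *Let $|\zeta|\le1$, let $d$ be a power of two, and let $n\ge4d$. Suppose that $\sigma>0$ and $s_j\le\sigma$ for $n\le j\le n+4d$. Then there are $m\in\{n,n+3d\}$ and $q\in\mathcal P_m$ with $\|q\|_\infty=1$ such that*
$$
|L(qf)|\le(n/d)^{Cd}\sigma^{1/4}\|f\|_\infty\qquad\text{for all }f\in\mathcal P_{m+d},
$$
*where $C$ is absolute.*

*Proof.* Put $D=4d$ and $\Lambda=(n/d)^d$. Since $\Lambda\ge\max(4^d,n)$, factors $C^d$ and $n^C$ are bounded by absolute powers of $\Lambda$. The claim is trivial when $\Lambda^C\sigma^{1/4}\ge1$. We may therefore assume that $\sigma$ is below any prescribed absolute negative power of $\Lambda$.

For $n\le j\le n+D$, choose $q_j\in\mathcal P_j$ with $\|q_j\|_\infty=1$ and
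$$
|L(q_jf)|\le\sigma\|f\|_\infty\qquad(f\in\mathcal P_j).
$$
For $j<l$ in this range, define
$$
W_{jl}(y)=\int\frac{q_j(x)q_l(y)-q_j(y)q_l(x)}{y-x}\,\zeta(x)\,d\mu(x).
$$
This is a polynomial of degree less than $2n$. Expanding the numerators gives
$$
q_iW_{jl}=q_lW_{ji}+q_jW_{il}\qquad(j<i<l). \tag{3}
$$

**Step 1: $W_{jl}$ is close to a polynomial of low degree.** Substitute $y=(z+z^{-1})/2$. For a polynomial $h$, write $h(y)=\sum_rh[r]z^r$. Then $h[r]=h[-r]$ and $|h[r]|\le\|h\|_\infty$. By (F5), $(y-x)^{-1}=2\sum_{i\ge0}u_i(x)z^{i+1}$ for $0<|z|<1$. Comparing coefficients of $z^{-r}$ for $r\ge0$ yields
$$
W_{jl}[r]=2\sum_{i\ge0}\big\{L(q_ju_i)\,q_l[r+1+i]-L(q_lu_i)\,q_j[r+1+i]\big\}.
$$
The second product vanishes unless $i<j$, and then it is $O(n\sigma)$. The first is $O(n\sigma)$ when $i\le j$. Hence
$$
W_{jl}[r]=2\sum_{i=j+1}^{l-r-1}L(q_ju_i)\,q_l[r+1+i]+O(n^2\sigma). \tag{4}
$$
The sum is empty for $r\ge l-j-1$. Put $\sigma_1=Cn^3\sigma$. It follows that $\|W_{j,j+1}\|_\infty\le\sigma_1$, and that each $W_{jl}$ is within $\sigma_1$ of $\mathcal P_{l-j}$ in sup norm.

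**Step 2: $W_{n,n+D}$ is small.** Let $\omega_h$ be the maximum of $\sigma_1$ and all the norms $\|W_{j,j+h}\|_\infty$. Thus $\omega_1=\sigma_1$.

Let $h\in\{2,4,\dots,D\}$ be a power of two, and let $W^0\in\mathcal P_h$ be within $\sigma_1$ of $W_{j,j+h}$. Identity (3) at the midpoint gives
$$
\|q_{j+h/2}W^0\|_\infty\le2\omega_{h/2}+\sigma_1.
$$
By (F3) with total degree $3n$, we obtain $\omega_h\le4(12n/h)^{2h}\omega_{h/2}$. The sum of $h\log(12n/h)$ over these powers of two is at most $Cd\log(n/d)$. Therefore $\omega_D\le\Lambda^C\sigma$.

**Step 3: one of two factors is small.** Put $l=n+D$ and
$$
A(z)=\sum_{i=0}^{D-2}\frac{L(q_nu_{n+1+i})}{2n}z^i,\qquad B(z)=\sum_{i=0}^{D-2}q_l[l-i]z^i .
$$
All coefficients of $A$ and $B$ have modulus at most one. For $0\le k\le D-2$, the coefficient of $z^k$ in $2nAB$ is the sum in (4) with $j=n$ and $r=D-2-k$. By Step 2, the first $D-1$ coefficients of $AB$ are bounded by $\sigma_2=\Lambda^C\sigma<1$.

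On the circle $|z|=\sigma_2^{1/(D-1)}$, we thus have $|AB|\le2D^2\sigma_2$. By (F4), one of $|A|$ and $|B|$ is at most $2^{D+1}D\sigma_2^{1/2}$ on the whole circle. Since $(d-1)/(D-1)\le1/4$, Cauchy's estimate bounds the first $d$ coefficients of that factor by $\Lambda^C\sigma^{1/4}$.

Suppose that the factor is $A$. Then $|L(q_nu_i)|\le\Lambda^C\sigma^{1/4}$ for all $i\le n+d$. By (F5), the coefficients of a polynomial $f$ in the basis $(u_i)$ are bounded by $\|f\|_\infty$. The claim follows with $q=q_n$ and $m=n$.

Suppose that the factor is $B$. Delete the terms with $|r|>n+3d$ from $q_l$. This gives $\tilde q\in\mathcal P_{n+3d}$ with $\|\tilde q-q_l\|_\infty\le\Lambda^C\sigma^{1/4}\le1/2$. The claim follows with $q=\tilde q/\|\tilde q\|_\infty$ and $m=n+3d$. ∎

*Proof of Theorem 3.1.* Choose a power of two $d'\in[2d,4d]$ and any $\sigma>\max_{n\le j\le n+16d}s_j$. Let $m$ and $q$ be given by Lemma A.1 with $d'$, and put $m'=m+d'/2$.

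If $h\in\mathcal P_{d'/2}$ and $f\in\mathcal P_{m'}$, then $hf\in\mathcal P_{m+d'}$. The lemma, followed by (F3) and (F1), gives
$$
|L(qhf)|\le(n/d)^{Cd}\sigma^{1/4}\|qh\|_2\|f\|_2 .
$$
The subspace $q\mathcal P_{d'/2}\subset\mathcal P_{m'}$ has dimension greater than $d$. By the min–max principle for $Q_{m'}^2$, more than $d$ eigenvalues of $Q_{m'}$ have modulus at most $(n/d)^{Cd}\sigma^{1/4}$. Since $n\le m'\le n+16d$, this quantity is at least $t$. Letting $\sigma$ decrease to the maximum proves the theorem. ∎

*Proof of Corollary 3.1.* Rescale so that $|\zeta|\le1$. We count small eigenvalues by a standard trace argument, as in Grenander and Szegő (1958).

Let $\phi_1,\dots,\phi_\nu$ be orthonormal eigenfunctions for the eigenvalues of $Q_n$ in $(-t,t)$, and put $S=\sum_i\phi_i^2$. Since $hp_j\in\mathcal P_n$ for $h\in\mathcal P_{n-j}$, (F1) gives
$$
\int\zeta^2S\,d\mu\le\nu t^2+\sum_{j\le n}\|(I-\Pi_n)(\zeta p_j)\|_2^2\le\nu t^2+C\sum_{j\le n}e_j(\zeta)^2 .
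$$
Also $S(x)\le K_n(x,x)$. The left side is therefore at least $4t^2\{\nu-\int_{|\zeta|<2t}K_n(x,x)\,d\mu\}$. Consequently,
$$
\nu\le\frac C{t^2}\sum_{j\le n}e_j(\zeta)^2+C(n+1)\int_{|\zeta|<2t}\frac{d\mu(x)}{\sqrt{1-x^2}}. \tag{5}
$$

**(a)** Fix $0<\alpha<1/20$. The integral in (5) tends to zero with $t$, and $e_j(\zeta)\to0$. For a small fixed $t$ and all large $m$, each of $Q_m,\dots,Q_{2m}$ therefore has at most $d=\lceil\alpha m\rceil$ eigenvalues in $(-t,t)$. Theorem 3.1 gives
$$
\limsup_m m^{-1}\log(1/\rho_m)\le C\alpha\log(1/\alpha).
$$
Now let $\alpha\downarrow0$.

**(b)** Take $2t=\inf|\zeta|$. Then (5) allows $d=\lceil Cm^{1-2b}\rceil$ in Theorem 3.1.

**(c)** Choose a polynomial $\pi$ with $\|\pi\|_\infty=1$ and $\zeta\pi\ge0$ almost everywhere. Fix a power of two $d\ge\deg\pi$. Apply Lemma A.1 at starting degree $m$, with any $\sigma>\rho_m$, and test against $f=q\pi$. By (F1) and (F3),
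$$
m^C\sigma^{1/4}\ge L(q^2\pi)\ge c\|q\pi\|_2^2\ge m^{-C}.
$$
Letting $\sigma\downarrow\rho_m$ completes the proof. ∎

### A.2 Proofs of the Positive Results in Section 3.2

*Proof of Lemma 3.1.* Using the Frobenius norm and (F1),
$$
E\|\hat Q_{2m}-Q_{2m}\|^2\le N^{-1}E[T^2K_{2m}(V,V)^2]\le Cm^3/N. \tag{6}
$$
This controls all leading submatrices. With probability tending to one, the smallest singular value of $\hat Q_{\hat n}$ is therefore at least $\rho_m/2$.

Let $h\in\mathcal P_m$ be a best uniform approximation to $\theta$. The coefficient vector of $\hat\theta-h$ is $\hat Q_{\hat n}^{-1}E_N[p(U-Th)]$. At degree $2m$, Bessel's inequality and a second moment bound give
$$
\|E_N[p(U-Th)]\|\le Cr_m(\theta)+O_P(\sqrt{m/N}).
$$
This also bounds the subvector of degree $\hat n$. The result follows from (F1). ∎

*Proof of Theorems 3.2(a) and 3.3(a).* Suppose that $\delta_m\le e^{-cm}$ for infinitely many $m$. Let $m_N$ be the largest such $m$ not exceeding $\log N$. Then $m_N\to\infty$ and $N^{-1/2}\le e^{-m_N/2}$. Corollary 3.1(a) and Lemma 3.1 give consistency.

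If $\delta_m\le e^{-cm}$ for all large $m$, take $m_N=\lceil c^{-1}\log N\rceil$. Then $r_m(\theta)\le1/N$ and $1/\rho_m\le N^{o(1)}$, so the rate is nearly parametric.

The same two bounds hold in Theorem 3.3(a) by Corollary 3.1(b), because $m^{1-2b}\log m=o(m^a)$. ∎

### A.3 Proofs of the Negative Results in Section 3.2

In this subsection $m$ always denotes a power of two. We start with a standard construction of localized polynomials.

**Lemma A.2 (Windows).** *There is an absolute $c>0$ such that the following holds for large $m$. Let $I\subset[-1,1]$ be an interval of length $\ell\ge(\log m)^2/m$. Then there is $\chi\in\mathcal P_{m/4}$ with $0\le\chi\le1$ on $[-1,1]$, $\chi\ge1/2$ on the middle third of $I$, and $\chi\le e^{-cm\ell}$ on $[-1,1]\setminus I$.*

*Proof.* Let $\tau$ be the Chebyshev polynomial of the first kind of degree $m/16$. Put $h=\ell/6$ and $w(t)=\tau(1+(h^2-t^2)/2)^2$. Then $w\le1$ for $h\le|t|\le2$, while $w\ge e^{c'mh}/4$ for $|t|\le h/2$. Hence $M=\int_{-2}^2w\ge8e^{cm\ell}$ for a small $c$ and large $m$.

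Let $I'$ be concentric with $I$, of length $2\ell/3$, and set $\chi(x)=M^{-1}\int_{I'}w(x-y)\,dy$. This polynomial takes values in $[0,1]$ on $[-1,1]$. It is at most $2/M$ outside $I$, and at least $1-4/M$ on the middle third. ∎

Both counterexamples follow from the next proposition.

**Proposition A.1 (Failure of Every Tuning).** *There is an absolute $c_*>0$ with the following property. Let $|\zeta|=1$, with $\zeta=1$ on $[-1,0)$. Suppose that for each large $m$ there is an interval $I_m\subset[0,1/2]$ of length $\ell_m$ such that, with $\kappa_m=m\ell_m$,*
$$
\Big|\int_{I_m}h\zeta\,d\mu\Big|\le e^{-\kappa_m}\|h\|_\infty\quad(h\in\mathcal P_{4m}), \tag{7}
$$
$$
\kappa_m\ge(\log m)^2,\qquad\log(1/\delta_{3m})\le c_*\kappa_m. \tag{8}
$$
*Then $s_n\le\delta_n$ for all large $n$, and there is $\theta\in\Theta(\delta)$ such that every tuning fails at $(\theta,\zeta)$.*

*Proof.* To each degree $n\ge1$, associate the $m$ with $m\le n<2m$. Throughout, $m$ is large.

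Let $\chi$ be the window of Lemma A.2 for $I_m$. Put $J=[-3/4,-1/2]$. For $y\in J$, let $\psi_y$ be the window for the interval of length $1/4$ centered at $y$. Choose a small absolute constant $c_0>0$ and write $\eta=e^{-c_0\kappa_m}$. Then $\psi_y\le e^{-c_0m}\le\eta^2$ outside its interval, and $\chi\le\eta$ outside $I_m$. By (7), we also have
$$
|L(\chi h)|\le\eta\|h\|_\infty\qquad(h\in\mathcal P_{3m}). \tag{9}
$$

Set $c_*=c_0/12$. By (8), $\eta$ decays faster than every power of $m$, and $\delta_{3m}\ge\eta^{1/12}$. Applying (9) and (F1) gives
$$
s_n\le\|\Pi_n(\zeta\chi)\|_2/\|\chi\|_2\le Cm^2\eta\le\delta_{3m}\le\delta_n.
$$
This is the first assertion.

**Step 1: a test polynomial.** We construct $f_n\in\mathcal P_n$ and $h_n\in\mathcal P_{3m}$ such that
$$
\|f_n\|_2\le1,\qquad\|\Pi_n(\zeta f_n)\|_2\le\eta,\qquad L(f_nh_n)\ge cm^{-5}\eta^{1/2}, \tag{10}
$$
$$
\|h_n\|_\infty=1,\qquad|h_n|\le e^{-c_0m}\ \text{ on }[0,1]. \tag{11}
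$$

With $\mathrm i=\sqrt{-1}$, define
$$
G(x,y)=p(x)'(Q_n+\mathrm i\eta I)^{-1}p(y),\qquad\tilde L(f)=\int f(\zeta+\mathrm i\eta)\,d\mu .
$$
The kernel $G$ is symmetric. It satisfies $\tilde L(G(\cdot,y)f)=f(y)$ for complex polynomials $f$ of degree at most $n$. We first bound
$$
S=1+\max\{|G(x,y)|:x\in[-1,1],\ y\in J\}
$$
from below.

Let $z$ and $y_0$ be the centers of $I_m$ and $J$, and let $y_1\in J$. Put $G_j=G(\cdot,y_j)$, $\chi_0=\chi/\chi(z)$, and
$$
\begin{aligned}
H(x)&=\frac{G_0(x)G_1(z)-G_0(z)G_1(x)}{x-z}\\
&=G_1(x)\frac{G_0(x)-G_0(z)}{x-z}-G_0(x)\frac{G_1(x)-G_1(z)}{x-z}.
\end{aligned}
$$
By (F2), $\|H\|_\infty\le Cm^2S^2$. The reproducing property applied to the second expression gives
$$
\tilde L(H)=\frac{G(y_0,y_1)-G_0(z)}{y_1-z}-\frac{G(y_0,y_1)-G_1(z)}{y_0-z}.
$$
Since $(1-\chi_0(x))/(x-z)\in\mathcal P_n$, the first expression gives
$$
\tilde L\big(H(1-\chi_0)\big)=G_1(z)\frac{1-\chi_0(y_0)}{y_0-z}-G_0(z)\frac{1-\chi_0(y_1)}{y_1-z}.
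$$
Subtracting, we obtain
$$
\tilde L(H\chi_0)=\frac{(y_0-y_1)G(y_0,y_1)}{(y_0-z)(y_1-z)}+\frac{G_1(z)\chi_0(y_0)}{y_0-z}-\frac{G_0(z)\chi_0(y_1)}{y_1-z}.
$$
The left side is $O(m^2S^2\eta)$ by (9). The last two terms are $O(S\eta)$, because $1/2\le|y_j-z|\le2$. Thus the polynomial $(y-y_0)G_0(y)$ is $O(m^2S^2\eta)$ on $J$. By (F2), $|G_0|\le Cm^4S^2\eta$ on $J$.

Outside $J$ we have $|G_0\psi_{y_0}|\le S\eta$. Therefore
$$
1/2\le\psi_{y_0}(y_0)=|\tilde L(G_0\psi_{y_0})|\le Cm^4S^2\eta,
$$
and so $S\ge cm^{-2}\eta^{-1/2}$.

This bound tends to infinity. Hence there are $x^*\in[-1,1]$ and $y^*\in J$ such that the real or imaginary part $F$ of $G(x^*,\cdot)$ satisfies $|F(y^*)|\ge cm^{-2}\eta^{-1/2}$. Since $Q_n$ is real symmetric and $\|p(x^*)\|\le2m$,
$$
\|F\|_2\le2m/\eta,\qquad\|\Pi_n(\zeta F)\|_2\le2m .
$$
Then $f_n=\eta F/(2m)$ satisfies the first two bounds in (10), and $|f_n(y^*)|\ge cm^{-3}\eta^{1/2}$.

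Put $\psi=\psi_{y^*}$, $h_n=f_n\psi^2/\|f_n\psi^2\|_\infty$ and $\alpha=\|f_n\psi\|_2$. By (F1), $\alpha\ge cm^{-4}\eta^{1/2}$ and $\|f_n\psi^2\|_\infty\le Cm\alpha$. Since $\zeta=1$ on the interval of $\psi$,
$$
L(f_n^2\psi^2)\ge\alpha^2-2\eta^2\ge\alpha^2/2.
$$
This proves the last bound in (10). On $[0,1]$ we have $|h_n|\le Cm^4\eta^{-1/2}e^{-2c_0m}$. As $\eta\ge e^{-c_0m/2}$, this proves (11).

**Step 2: the target.** Let $\xi_n$ be independent and uniform on $[-1,1]$. For a large $n_0\ge2$, define
$$
\theta=3+\sum_{n\ge n_0}a_n\xi_nh_n,\qquad a_n=n^{-2}\min(\delta_{3m},1).
$$
Then $2\le\theta\le4$. A term of degree greater than $j$ has $3m>j$, and hence $a_n\le\delta_j/n^2$. Thus $\theta\in\Theta(\delta)$.

Conditioning on all variables other than $\xi_n$ and using (10) gives
$$
P\big(|L(f_n\theta)|\le\eta^{2/3}\big)\le\frac{\eta^{2/3}}{a_nL(f_nh_n)}\le Cm^7\eta^{1/12}.
$$
These probabilities are summable over $n$. By the Borel–Cantelli lemma, we can fix a realization such that
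$$
|L(f_n\theta)|>\eta^{2/3}\qquad\text{for all large }n. \tag{12}
$$
By (10) and (12), $\theta$ is not a polynomial.

Let $\theta_m\in\mathcal P_{2m}$ consist of the constant and the terms with index below $m$. Then $\|\theta-\theta_m\|_\infty$ is at most one and tends to zero. Using (11) on $I_m$ and $\chi\le\eta$ elsewhere gives
$$
\|\chi(\theta-\theta_m)\|_\infty\le\eta. \tag{13}
$$

Fix a constant $0<c_1\le1$, to be chosen in Step 4. Call a fit $g$ *accurate* if $\|g-\theta\|_\infty\le c_1$. An accurate fit satisfies $1\le g\le5$. From here on, constants may depend on the bounds in Assumption 2.1, but not on $c_1$.

**Step 3: no accurate fit when $\eta\ge N^{-2/3}$.** With the basis of degree $2m$, put
$$
\Delta_m=\|\hat Q_{2m}-Q_{2m}\|+\|E_N[pU]-E[pU]\|.
$$
As in (6), $E\Delta_m\le Cm^{3/2}N^{-1/2}$. A union bound over powers of two shows that, with probability $1-O(1/\log N)$, we have $\Delta_m\le m^2N^{-1/2}\log N$ for every $m$.

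In the present range, $N^{-1/2}\log N\le N^{-0.48}\le\eta^{0.72}$ for large $N$. By (1), an accurate fit of degree $n$ therefore satisfies
$$
\Big|L(f\theta)-L(fg)-\lambda\int fg\,d\mu\Big|\le5m^2\eta^{0.72}\|f\|_2\qquad(f\in\mathcal P_n).
$$

First take $f=\chi$. By (9) and (13), $|L(\chi(\theta-g))|\le C\eta$. Also $\int\chi g\,d\mu\ge\ell_m/12\ge1/m$. Hence $|\lambda|\le Cm^3\eta^{0.72}$.

Next take $f=f_n$. Then (10) and (12) give $\eta^{2/3}\le Cm^3\eta^{0.72}$. This is impossible for $m\ge m_0$, where $m_0$ does not depend on $N$.

**Step 4: no accurate fit when $\eta<N^{-2/3}$ and $m\le N$.** Write $\kappa=\kappa_m$ and $\ell=\ell_m$. In this range $m\ge\kappa\ge c\log N$, so both quantities are large when $N$ is. Define two mean-zero random elements of $L^2(\mu)$:
$$
Z=E_N\big[\varepsilon\chi(V)^2K_{m/2}(\cdot,V)\big],\qquad
R=\chi(\cdot)\,(E_N-E)\big[T\chi(V)K_{3m}(\cdot,V)\big].
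$$

By (F1), $\chi(x)^2K_{3m}(x,x)$ is at most $Cm$, and its integral is at most $C\kappa$. It follows that, in either average, a centered summand $Y$ with covariance operator $\Sigma$ satisfies
$$
E\|Y\|_2^2\le C\kappa,\qquad E\|Y\|_2^4\le Cm\kappa,\qquad\|\Sigma\|\le C.
$$
The last bound holds because $|\chi|\le1$ and the kernels represent orthogonal projections. For $Z$ we also have
$$
E\|Y\|_2^2\ge c\int\chi^4K_{m/2}(x,x)\,d\mu\ge c\kappa.
$$
Since $m\le N$,
$$
\operatorname{Var}\big(N\|E_NY\|_2^2\big)\le N^{-1}E\|Y\|_2^4+2\operatorname{tr}\Sigma^2\le C\kappa .
$$
Finally, $\|\chi\|_2^2\le C\ell$, so $E\langle Z,\chi\rangle^2\le C\ell/N$. By Chebyshev's inequality, with probability at least $1-C/(c_1^2\kappa)$,
$$
\|Z\|_2\ge c\sqrt{\kappa/N},\qquad\|R\|_2\le C\sqrt{\kappa/N},\qquad|\langle Z,\chi\rangle|\le c_1\sqrt{\ell\kappa/N}. \tag{14}
$$
By (8), $1/\kappa_m$ is summable over powers of two. Hence, with probability tending to one, (14) holds for every $m$ in the present range and $E_N|T|\le C$.

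On this event, suppose that $g$ is an accurate fit of degree $n$. Put $w=g-\theta_m\in\mathcal P_{2m}$, so that $\|w\|_\infty\le2c_1$ for large $N$. For $h\in\mathcal P_{m/2}$, apply (1) to $f=\chi^2h\in\mathcal P_m$. Since $\chi hw\in\mathcal P_{3m}$, this gives
$$
\langle Z,h\rangle-\lambda\int\chi^2hg\,d\mu
=\int Rhw\,d\mu+L(\chi^2hw)-E_N\big[T\chi^2h(\theta-\theta_m)\big].
$$
By (9), (13) and (F1), the last two terms are together at most $Cm\eta\|h\|_2$ in modulus. Moreover, $Cm\eta\le\eta^{3/4}<N^{-1/2}\le c_1\sqrt{\kappa/N}$. Thus
$$
\Big|\langle Z,h\rangle-\lambda\int\chi^2hg\,d\mu\Big|\le Cc_1\sqrt{\kappa/N}\,\|h\|_2\qquad(h\in\mathcal P_{m/2}).
$$

Take $h=\chi$. Since $\int\chi^3g\,d\mu\ge c\ell$, (14) gives $|\lambda|\sqrt\ell\le Cc_1\sqrt{\kappa/N}$. Taking $h=Z$ now gives
$$
\|Z\|_2\le5|\lambda|\|\chi\|_2+Cc_1\sqrt{\kappa/N}\le Cc_1\sqrt{\kappa/N}.
$$
This contradicts (14) if $c_1$ is small enough.

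The events in Steps 3 and 4 do not depend on $\lambda$. With probability tending to one, there is thus no accurate fit with $m_0\le n\le N$, whatever its ridge parameter. Fits of smaller degree have error at least $r_{m_0}(\theta)>0$. Every tuning therefore fails, with constant $\min\{c_1,r_{m_0}(\theta)\}$. ∎

*Proof of Theorem 3.2(b).* Let $J_i=[2^{-i-1},2^{-i})$ for $i\ge1$. By assumption, $\log(1/\delta_{3m})=o(m)$. We can therefore choose $i(m)\to\infty$ so slowly that $I_m=J_{i(m)}$ satisfies (8) for all large $m$.

Each $J_i$ is used for only finitely many $m$. Choose a positive integer $k_i$ that exceeds $4m$ for all of them. On $J_i$, let $\zeta$ be $\operatorname{sign}u_{k_i}$, transported from $[-1,1]$ by an affine map. Set $\zeta=1$ at the zeros of these functions and outside the intervals.

By (F5), the integral in (7) is zero. The jumps of $\zeta$ accumulate only at the origin. Proposition A.1 completes the proof. ∎

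*Proof of Theorem 3.3(b).* Put $\ell_m=(3/c_*)m^{-2b}$. Since $a\le1-2b$, condition (8) holds for large $m$. The lengths are summable over powers of two. We can therefore place disjoint intervals $I_m$ of these lengths in $[0,1/4]$ for all large $m$.

On $I_m$, let $\zeta$ be the transported function $\operatorname{sign}u_k$ with $k=\lceil C_1\kappa_m\rceil$, where $C_1$ is a large constant. Set $\zeta=1$ at the zeros and outside the intervals.

To verify (7), let $h\in\mathcal P_{4m}$. By (F6), $|h|\le e^{C\kappa_m}\|h\|_\infty$ on the complex disc of radius $\ell_m$ about the center of $I_m$. The Taylor polynomial of degree $k-1$ at that center approximates $h$ on $I_m$ within $2^{1-k}e^{C\kappa_m}\|h\|_\infty$. By (F5), it is orthogonal to $\zeta$ on $I_m$. This gives (7) when $C_1$ is large enough.

It remains to show that $\zeta\in\mathcal Z_b$. The function $(\zeta-1)1_{I_m}$ has at most $C\kappa_m$ jumps, and its support has length at most $\ell_m$. In the variable $t$ with $x=\cos t$, a shift by $h>0$ changes this function on a set of measure at most
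$$
C\min(\ell_m,\kappa_mh)\le Cm^{-2b}\min(1,mh).
$$
Because $0<2b<1$, the sum over powers of two is $O(h^{2b})$. Thus (2) holds, and Proposition A.1 completes the proof. ∎
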